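\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\WPDA}{\textsf{WPDA}}
\newcommand{\FPDA}{\textsf{FPDA}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\PureEq}{\textup{\textsc{Pure Capacity Equilibrium}}}

\title{Universality of Capacity Manipulation\\ in the Stable Matching Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the game in which the firms of a many-to-one matching market decide how many of their seats to report to a stable mechanism. Our aim is to determine which games can arise in this way. We obtain three results. First, under either deferred acceptance algorithm, every finite game with $n\ge 2$ players is the capacity game of a market with exactly $n$ firms, up to iterated deletion of strictly dominated reports, a rescaling, and payoff terms that a firm cannot influence. Every worker in this market accepts at most two firms, and the firms' additive values all lie in $[1,1+\eps]$. In particular, computing an equilibrium is PPAD-complete with only two firms. Second, with the help of auxiliary firms that have at most two seats, every game with integer payoffs can be simulated under \emph{all} stable mechanisms at once, with an error of at most the value of one worker. Hence no stable mechanism guarantees a pure equilibrium, and finding an approximate equilibrium is PPAD-hard under each of them, even with bounded capacities. Lastly, under worker-proposing deferred acceptance, deciding whether a pure equilibrium exists is NP-complete even when no firm has more than two seats.
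\end{abstract}

\section{Introduction}

In the many-to-one stable matching problem, workers and firms rank each other, and each firm has a limited number of seats. The task is to find a matching that no worker and firm would jointly abandon. The deferred acceptance algorithm always finds one~\citep{GS62}, and it is used in clearinghouses for medical residents, schools, and universities. The capacities given to such a clearinghouse often come from the firms themselves.

A firm can profit from understating its capacity, whichever stable mechanism is used~\citep{S97}. By closing a seat it rejects a worker, who displaces another worker elsewhere, and the resulting chain may bring back a better applicant. \citet{GNSV24} studied this phenomenon in detail for a single strategic firm. They described how one seat affects the firm, its rivals, and the workers, and they compared capacity changes with preference misreports. They did not consider equilibria.

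When all firms choose their reports strategically, we obtain the \emph{capacity game} of \citet{KU06}. There are good reasons to expect this game to be simple. Each firm picks a single number. Under deferred acceptance, an extra seat at one firm never helps another, as in Cournot competition. Moreover, if firms always prefer more workers to fewer, then truthful reporting is a dominant strategy when workers propose. On the other hand, \citet{KU06} gave examples with no pure equilibrium. This leaves a basic question: \emph{which games are capacity games?} We show that, from a strategic point of view, all finite games are.

\subsection*{Our Contributions}

We write \WPDA{} and \FPDA{} for worker-proposing and firm-proposing deferred acceptance. Firms have additive values, and a report may not exceed the true capacity. In all our constructions, each worker accepts at most two firms. Table~\ref{tab:summary} gives an overview.

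\paragraph{Every game is a capacity game.}
In Section~\ref{sec:universal}, we fix \WPDA{} or \FPDA{} and take any finite game with $n\ge2$ players and $N$ action profiles. We build a market of polynomial size with exactly $n$ firms. After iterated deletion of strictly dominated reports, its capacity game is the given game, up to a rescaling and terms that a firm cannot influence (Theorem~\ref{thm:universal}). The two games therefore have the same equilibria, pure and mixed. It follows that computing an equilibrium is PPAD-complete for two firms and FIXP-complete for three.

All values in this market lie in $[1,1+\eps]$, so the firms care almost only about head count. With such values and capacities at most $1/\eps$, a larger set of workers is always better, and truthfulness is dominant under \WPDA{}. For $\eps\le 1/N$, our construction needs capacities of at most $4N/\eps$. Thus, for any fixed game, universality begins within a constant factor of the range covered by that positive result.

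\paragraph{Arbitrary stable mechanisms.}
In Section~\ref{sec:any}, we ask whether a better choice among stable matchings could help. Using auxiliary firms with at most two seats, we simulate any game with integer payoffs under every stable mechanism simultaneously, including randomized ones. The error is at most the value of one worker (Theorem~\ref{thm:any}). So no stable mechanism guarantees a pure equilibrium, and finding an approximate equilibrium is PPAD-hard under each of them, even with bounded capacities.

This construction also reproduces payoff levels, and not only incentives. Suppose that each action stands for withholding a suitable number of seats. Then an integer payoff table can be realized under deferred acceptance, up to a constant for each firm, if and only if withholding never hurts a rival (Corollary~\ref{cor:only}). In this sense, the known monotonicity of payoffs is the only restriction on them.

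\paragraph{Firms with two seats.}
In Section~\ref{sec:two}, we show that withholding a seat can amount to providing a public good to prescribed other firms. As a result, deciding whether a pure equilibrium exists under \WPDA{} is NP-complete when all capacities are at most two (Theorem~\ref{thm:two}). With capacities of one, the truthful profile is always an equilibrium.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
 & Mechanism & Firms & Values & Games obtained\\
\midrule
Theorem~\ref{thm:universal} & \WPDA{} or \FPDA{} & exactly $n\ge2$ & in $[1,1+\eps]$ & all finite games, exactly\\
Theorem~\ref{thm:any} & every stable one & $n$ and auxiliaries & $1$ or $1+\eps$ & integer games, error $\le 1$\\
Theorem~\ref{thm:two} & \WPDA{} & at most two seats each & $1$, $2$ or $4$ & public goods on digraphs\\
\bottomrule
\end{tabular}
\caption{Games obtained as capacity games, up to dominated reports and payoff changes that do not affect incentives.}
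\label{tab:summary}
\end{table}

\subsection*{Related Work}

\paragraph{Capacity games.}
The closest work is that of \citet{KU06}. They showed that pure equilibria may fail to exist under \WPDA{} and \FPDA{}, that firms weakly prefer an equilibrium to any larger capacity profile, and that some restrictions on preferences restore existence. \citet{K06} extended the welfare comparison to mixed equilibria. \citet{A14} analyzed quantity competition with a continuum of workers. We know of no earlier result on the complexity of equilibria in capacity games, or on the range of games that they cover. When firms report preference lists instead, the picture is very different: under \WPDA{}, every stable matching is an equilibrium outcome~\citep{JKK13}.

\paragraph{A single strategic firm.}
\citet{E10} and \citet{K12} studied when a mechanism is immune to capacity manipulation, and \citet{KP09} showed that incentives to manipulate vanish in certain large random markets. \citet{ASW15} gave algorithms for finding a profitable preference misreport. \citet{GNSV24} introduced the \emph{peak} of a firm, which is the largest number of workers that it can obtain by varying its capacity. They showed that deleting seats can pay below, at, and above the peak. In our markets, every firm's true capacity equals its peak.

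\paragraph{Computational aspects.}
Most algorithmic work on capacities concerns a central planner~\citep{BCLT22,CC23,GNSV24}, with recent attention to the incentives that a planner's changes create~\citep{G26}. \citet{C26} proved that finding a near-feasible stable matching with couples is PPAD-hard. In our setting stable matchings are easy to find, and the hardness comes from the interaction of the firms.

\paragraph{Techniques.}
The profitable rejection cycle goes back to \citet{S97}. Lemma~\ref{lem:queue} is a special case of the fixed-point and cutoff descriptions of stable matchings~\citep{F03,AL16}. The use of matching gadgets as logic gates is due to \citet{MS92}. Our theorems are in the spirit of the Sonnenschein--Mantel--Debreu theorem on excess demand functions~\citep{D74}.

\section{Preliminaries}

\paragraph{Problem instance.}
A \emph{market} has a set $F$ of firms and a set $W$ of workers. Each agent strictly ranks the agents on the other side that it finds acceptable. Firm $f$ has a true capacity $q_f\le|W|$ and a value $v_f(w)>0$ for each acceptable worker $w$. A higher-ranked worker is worth at least as much as a lower-ranked one; equal values are allowed. The utility of a set of workers is the sum of their values. A firm is \emph{strongly monotone} if it always prefers a larger set. It is \emph{lexicographic} if each worker is worth more than all lower-ranked workers together.

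\paragraph{Stability.}
Given capacities $c=(c_f)_{f\in F}$, a matching assigns each worker to at most one firm and at most $c_f$ workers to firm $f$, using only mutually acceptable pairs. A mutually acceptable pair $(w,f)$ \emph{blocks} if $w$ prefers $f$ to her assignment, and $f$ has a free seat or holds a worker ranked below $w$. A matching with no blocking pair is \emph{stable}.

\paragraph{Stable mechanisms.}
A \emph{stable mechanism} selects, for every $c$, a stable matching or a lottery over stable matchings. \WPDA{} selects the stable matching that is best for all workers, and \FPDA{} selects the one that is worst for all workers~\citep{RS90}.

\paragraph{The capacity game.}
Fix a market and a stable mechanism. The rankings are known to the mechanism. Each firm $f$ reports a capacity $c_f\in\{0,\dots,q_f\}$ and receives the expected utility $u_f(c)$ of its assigned set. We write $d_f=q_f-c_f$ for the number of seats that $f$ \emph{withholds}. The following fact is well known; see Corollary~1 of \citet{GNSV24}.

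\begin{proposition}[\citealp{GS85,RS90}]\label{prop:monotone}
Under \WPDA{} and under \FPDA{}, $u_f(c)$ is nonincreasing in $c_g$ for every firm $g\ne f$.
\end{proposition}

\paragraph{Games and equilibria.}
A finite game $\Gamma$ has players $1,\dots,n$, action sets $A_i=\{0,\dots,k_i\}$, and payoffs $\gamma_i(a)$ for $a\in A_1\times\dots\times A_n$. A mixed profile is an \emph{$\eta$-equilibrium} if every action played with positive probability is within $\eta$ of a best response. (This is the well-supported notion.) An \emph{equilibrium} is a $0$-equilibrium. Adding to $\gamma_i$ a function of the other players' actions $a_{-i}$ does not change the $\eta$-equilibria.

\section{Warmup: What Can One Withheld Seat Do?}

All our constructions belong to one class of markets. In a \emph{queue market}, each worker has a \emph{home} firm, which she ranks first, and at most one other acceptable firm, her \emph{fallback}. Firm $f$ has exactly $q_f$ home workers. Its \emph{queue} lists them from the lowest ranked to the highest ranked. The workers whose fallback is $f$ are its \emph{outsiders}. Firm $f$ ranks all its outsiders above all its home workers and accepts nobody else.

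With truthful reports, \WPDA{} gives every worker her first choice. No firm can attract more workers by adding seats, so every firm is at its peak.

Consider an integer vector $r$ with $0\le r_f\le q_f$. Say that the first $r_f$ workers in the queue of $f$ are \emph{released}, and let $z_f$ be the number of released outsiders of $f$. Given the reports, we call $r$ \emph{balanced} if
\begin{equation}\label{eq:balance}
r_f=\min\{q_f,\ d_f+z_f\}\qquad\text{for every firm } f.
\end{equation}

\begin{lemma}\label{lem:queue}
In a queue market, the stable matchings correspond one-to-one to the balanced vectors. In the matching for $r$, firm $f$ holds the best $c_f$ among its home workers and its released outsiders. In particular, it holds exactly $c_f$ workers, and it holds all its released outsiders if $d_f+z_f\le q_f$. \WPDA{} selects the least balanced vector, and \FPDA{} selects the greatest.
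\end{lemma}

\begin{proof}
Take a stable matching. Let $X_f$ consist of the home workers of $f$ and those outsiders of $f$ who are not matched to their homes. Every worker at $f$ lies in $X_f$, and every other member of $X_f$ prefers $f$ to her assignment. Since $|X_f|\ge q_f\ge c_f$, stability forces $f$ to hold the best $c_f$ members of $X_f$. The home workers that $f$ does not hold thus form a prefix of its queue, of length $r_f=\min\{q_f,|X_f|-c_f\}$. As $|X_f|=q_f+z_f$, this is \eqref{eq:balance}.

Conversely, let $r$ be balanced, and give each firm the best $c_f$ among its home workers and released outsiders. By \eqref{eq:balance}, the home workers that it takes are exactly the unreleased ones, so no worker is taken twice. A worker who prefers $f$ to her assignment is a home worker or a released outsider whom $f$ passed over. Hence she does not block.

Finally, \WPDA{} keeps a worker at her home if any stable matching does, and \FPDA{} releases a worker if any stable matching does.
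\end{proof}

\begin{example}[One seat can replace a whole workforce]\label{ex:ring}
Two firms have $\ell+1$ home workers each. Every worker's fallback is the other firm, except that the last worker in the queue of $f_2$ has none. Home workers are worth $1$ and outsiders are worth $1+\eps$. With truthful reports, \WPDA{} releases nobody. If $f_1$ withholds one seat, the only balanced vector releases everybody. Firm $f_1$ then trades $\ell+1$ home workers for $\ell$ outsiders. For $\eps=1/\ell$, it is exactly indifferent between the two reports.
\end{example}

This indifference drives the next two sections. We first make a firm indifferent over a long range of reports, and then let small effects decide among them.

\begin{remark}[Complete preferences]
One may complete all rankings in a queue market by appending the missing agents at the bottom. This does not change the stable matchings, because a firm can always fill its reported seats with home workers.
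\end{remark}

\section{Every Game Is a Capacity Game}\label{sec:universal}

Say that a capacity game with firms $f_1,\dots,f_n$ \emph{reduces to} $\Gamma$ if two conditions hold. First, iterated deletion of strictly dominated reports leaves each firm $f_i$ with one report $\rho_i(a_i)$ for each action $a_i\in A_i$. Second, there are a constant $\sigma>0$ and functions $h_i$ such that
\[
u_i\bigl(\rho_1(a_1),\dots,\rho_n(a_n)\bigr)=\sigma\,\gamma_i(a)+h_i(a_{-i})\qquad\text{for all } i \text{ and } a.
\]
The maps $\rho_i$ then give a bijection between the equilibria of the two games.

\begin{theorem}\label{thm:universal}
Fix \WPDA{} or \FPDA{}. Let $\Gamma$ be a game with $n\ge2$ players and $N$ action profiles, and let $0<\eps\le1$. There is a queue market with exactly $n$ firms, $O(nN(N+1/\eps))$ workers, and all values in $[1,1+\eps]$, whose capacity game reduces to $\Gamma$. For rational data, the market can be constructed in time polynomial in the input size and $1/\eps$.
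\end{theorem}

\paragraph{Proof overview.}
We arrange the firms in a ring. Each withheld seat sends a rejection chain around the ring about $\ell$ times, and the gains from these laps exactly repay the lost seat. The number of outsiders who reach firm $f_i$ encodes two quantities: the total withheld by the firms before it, and the total withheld by the rest. By perturbing the outsiders' values, we can reward any small function of these two totals. We use this freedom to make each firm write its action into its own digit of the grand total, and then to pay it according to $\Gamma$.

\paragraph{The ring.}
After a common positive affine change, we may assume that all payoffs of $\Gamma$ lie in $[0,1]$. Put
\[
\ell=\max\{N+1,\lceil 2/\eps\rceil\},\qquad q=(\ell+1)N .
\]
Every firm has $q$ home workers. For $i<n$, the home workers of $f_i$ have fallback $f_{i+1}$. The home workers of $f_n$ have fallback $f_1$, except for those in positions $\ell+1,2(\ell+1),\dots,N(\ell+1)$, who have none. We number the outsiders of each firm in the order of their home queue. The released outsiders of $f_i$ are then its first $z_i$ outsiders.

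Let $\delta=0$ for \WPDA{} and $\delta=1$ for \FPDA{}. Given the reports, write
\[
D=d_1+\dots+d_n,\qquad p_i=d_1+\dots+d_{i-1}.
\]

\begin{lemma}\label{lem:ring}
The selected matching has
\[
z_i=\min\bigl\{q,\ \ell\min\{D+\delta,N\}+p_i\bigr\}.
\]
If $D+\delta\le N$, then $z_i=\ell(D+\delta)+p_i$ and $f_i$ holds all its released outsiders.
\end{lemma}

\begin{proof}
We have $z_{i+1}=r_i$ for $i<n$, and $z_1=r_n-\lfloor r_n/(\ell+1)\rfloor$. Applying \eqref{eq:balance} around the ring gives $z_i=\min\{q,z_1+p_i\}$. So a balanced vector is determined by $r_n$, and the remaining condition is
\[
r_n=\min\bigl\{q,\ r_n-\lfloor r_n/(\ell+1)\rfloor+D\bigr\}.
\]
If $D\ge N$, the only solution is $r_n=q$, which gives $z_1=\ell N$. If $D<N$, the solutions are $r_n=(\ell+1)D,\dots,(\ell+1)D+\ell$. The least gives $z_1=\ell D$, and the greatest gives $z_1=\ell(D+1)$. This proves the formula.

If $D+\delta\le N$, then $\ell(D+\delta)+p_i+d_i\le \ell N+N=q$. The last claim now follows from Lemma~\ref{lem:queue}.
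\end{proof}

\paragraph{The values.}
Let $N_0=1$ and $N_i=(k_1+1)\cdots(k_i+1)$, so that $N_n=N$. For an integer $D$, let $\alpha(D)$ be the unique action profile $a$ with $D\equiv\sum_j a_jN_{j-1}\pmod N$. Put $\sigma=1/(2\ell(2N+3))$.

We define a function $\xi_i$ on $\{0,\dots,q\}$. For integers $0\le p\le D\le N-\delta$, set
\begin{equation}\label{eq:xi}
\xi_i\bigl(\ell(D+\delta)+p\bigr)=\sigma\Bigl(\gamma_i(\alpha(D))-2\cdot\ind{N_{i-1}\nmid D-p}-2\Bigl\lfloor\frac{D-p}{N_i}\Bigr\rfloor\Bigr).
\end{equation}
This is well defined because $p<\ell$. Set $\xi_i=0$ elsewhere. The function takes values in $[-(2N+2)\sigma,\sigma]$, so any two of its values differ by at most $1/(2\ell)$.

Every home worker is worth $1$. The $t$-th outsider of $f_i$ is worth
\[
1+\frac1\ell+\xi_i(t)-\xi_i(t-1),
\]
which lies in $(1,1+\eps]$. Each firm ranks its outsiders by value. The first $z$ outsiders of $f_i$ are together worth $z+\Phi_i(z)$, where
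\[
\Phi_i(z)=\frac z\ell+\xi_i(z)-\xi_i(0),\qquad\text{so that}\qquad \Bigl|\Phi_i(z)-\frac z\ell\Bigr|\le\frac1{2\ell}.
\]
By Lemmas~\ref{lem:queue} and~\ref{lem:ring},
\begin{equation}\label{eq:upper}
u_i\le q-d_i+\Phi_i(z_i),\qquad\text{with equality if } d_i=0 \text{ or } D+\delta\le N.
\end{equation}
When $D+\delta\le N$, substituting $z_i=\ell(D+\delta)+p_i$ gives
\begin{equation}\label{eq:flat}
u_i=\Bigl(q+\delta+\sum_{j\ne i}d_j+\frac{p_i}{\ell}-\xi_i(0)\Bigr)+\xi_i\bigl(\ell(D+\delta)+p_i\bigr).
\end{equation}
The expression in the large parentheses does not depend on $d_i$.

Let $G_i=\{aN_{i-1}:a\in A_i\}$. These are the multiples of $N_{i-1}$ that are smaller than $N_i$.

\begin{lemma}\label{lem:dominance}
Suppose that $d_j\in G_j$ for all $j>i$. Then, whatever the firms $f_j$ with $j<i$ report, every $d_i\notin G_i$ gives $f_i$ strictly less than $d_i=0$.
\end{lemma}

\begin{proof}
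Fix the other reports and let $D_0=\sum_{j\ne i}d_j$, so that $D=D_0+d_i$. Note that $d_i\ge1$. Write $u_i(d_i)$ and $u_i(0)$ for the two payoffs.

\emph{Case 1: $D+\delta\le N$.} Both payoffs are given by \eqref{eq:flat}. Let $t=\sum_{j>i}d_j$, which is a multiple of $N_i$. Since $D-p_i=d_i+t$, the two penalty terms in \eqref{eq:xi} add up to
\begin{equation}\label{eq:penalty}
2\cdot\ind{N_{i-1}\nmid d_i}+2\lfloor d_i/N_i\rfloor+2t/N_i .
\end{equation}
As $d_i\notin G_i$, this exceeds its value at $d_i=0$ by at least $2$. The term $\gamma_i$ changes by at most $1$. Hence $u_i(d_i)\le u_i(0)-\sigma$.

\emph{Case 2: $D_0+\delta\le N<D+\delta$.} Here $z_i\le\ell N+p_i$ and $N-d_i\le D_0+\delta-1$. By \eqref{eq:upper},
\[
u_i(d_i)\le q+D_0+\delta-1+\frac{p_i}{\ell}+\frac1{2\ell},
\qquad
u_i(0)\ge q+D_0+\delta+\frac{p_i}{\ell}-\frac1{2\ell}.
\]
Since $\ell\ge2$, we get $u_i(d_i)<u_i(0)$.

\emph{Case 3: $D_0+\delta>N$.} By Lemma~\ref{lem:ring}, both reports give the same $z_i$. Then \eqref{eq:upper} yields $u_i(d_i)\le u_i(0)-d_i$.
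\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Apply Lemma~\ref{lem:dominance} for $i=n,n-1,\dots,1$. This deletes, by iterated strict dominance, all reports other than $\rho_i(a_i)=q-a_iN_{i-1}$ with $a_i\in A_i$.

At a remaining profile we have $D=\sum_ja_jN_{j-1}\le N-1$. So $\alpha(D)=a$, and \eqref{eq:flat} applies. The penalty \eqref{eq:penalty} equals $2t/N_i$, which depends only on $a_{-i}$. Therefore $u_i=\sigma\gamma_i(a)+h_i(a_{-i})$ for some function $h_i$. The market has $nq$ workers, and all its data are given by explicit formulas.
\end{proof}

\begin{remark}[Distinct values]
Theorem~\ref{thm:universal} does not rely on equal values. Give the $t$-th home worker the value $1+\tau t$ for a tiny $\tau>0$. The remaining profiles have distinct $z_i$, so the resulting change in payoffs can be cancelled by shifting $\xi_i$ at these points. No two of these points are adjacent. Tiny generic shifts of $\xi_i$ at the other points therefore make the outsiders' values distinct. The inequalities in Lemma~\ref{lem:dominance} are strict, so they persist.
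\end{remark}

\begin{corollary}\label{cor:complexity}
Under \WPDA{} and under \FPDA{}, the following hold, even for queue markets with values in $[1,1+\eps]$ for any fixed $\eps>0$.
\begin{enumerate}
\item With two firms, computing an equilibrium of the capacity game is PPAD-complete, and deciding whether there is more than one equilibrium is NP-hard.
\item With three firms, computing an exact equilibrium is FIXP-complete.
\end{enumerate}
\end{corollary}

\begin{proof}
These statements hold for normal-form games with two players~\citep{CDT09,GZ89} and three players~\citep{EY10}, respectively. Theorem~\ref{thm:universal} transfers the hardness. For membership, the payoff table of a capacity game with a constant number of firms can be computed in polynomial time.
\end{proof}

\section{Arbitrary Stable Mechanisms}\label{sec:any}

The ring depends on which stable matching is selected. We now give a construction that works for every selection, and that also controls payoff levels.

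Think of a higher action as withholding more seats. A game with payoffs $g_i$ has \emph{positive spillovers} if $g_i$ is nondecreasing in $a_j$ for all $j\ne i$. We allow each $g_i$ to be given as a table over only those players on whom it depends, including $i$. The \emph{degree} of the game is the largest number of players that one player depends on or influences.

\begin{theorem}\label{thm:any}
Let $g_1,\dots,g_n$ be integer payoffs with positive spillovers, and let $\eps=1/\ell$ for a positive integer $\ell$. There is a queue market with values in $\{1,1+\eps\}$ that consists of \emph{principal} firms $f_1,\dots,f_n$ and \emph{auxiliary} firms with at most two seats. Some reports of $f_i$ are called \emph{regular}, and each regular report has a \emph{level} in $A_i$. Each level $a_i$ has a designated regular report $\rho_i(a_i)$, where $q_i=\rho_i(0)>\rho_i(1)>\cdots$. Under every stable mechanism, the following hold.
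\begin{enumerate}
\item[(a)] An auxiliary firm always loses at least $1$ by withholding seats. If the auxiliary firms are truthful, then an irregular report gives a principal firm at least $1$ less than its truthful report.
\item[(b)] Suppose that the auxiliary firms are truthful and the principal firms make regular reports with levels $a$. Then
\[
u_i=q_i+g_i(a)-g_i(0,\dots,0)+\theta_i ,
\]
where $\theta_i\le1$. If $f_i$ makes a designated report, then also $\theta_i\ge0$.
\item[(c)] In the setting of (b), \WPDA{} has $\theta_i\le0$, and \FPDA{} has $\theta_i=1$ whenever $f_i$ makes a designated report.
\end{enumerate}
The market can be constructed in time polynomial in $\ell$, the size of the tables, and the largest absolute payoff. If $\ell$, the numbers of actions, the degree, and the payoffs are bounded by constants, then so are all capacities.
\end{theorem}

\paragraph{Proof overview.}
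Each principal firm gets private rejection cycles that repay its withheld seats on certain ranges of reports, one range for each action. Between two ranges the seats are not repaid, so the firm never stops there. The workers released between the ranges therefore signal its action reliably. Auxiliary firms evaluate monotone formulas on these signals and send extra applicants to the principal firms. Each extra applicant sets off the same cycles as a withheld seat, but costs no seat.

\paragraph{The formulas.}
Let $B\ge1$ be an integer that bounds $\max g_i-\min g_i$ for all $i$, and define
\[
H_i(a)=g_i(a)-g_i(0,\dots,0)+Ba_i .
\]
This function is nondecreasing in every coordinate and vanishes at the all-zero profile. It takes values in $\{0,\dots,s\}$, where $s=B(1+\max_jk_j)$.

For each $t$ with $1\le t\le\max H_i$, the condition $H_i(a)\ge t$ is expressed by the formula
\[
\bigvee_{b\,:\,H_i(b)\ge t}\ \ \bigwedge_{j\,:\,b_j\ge1}\ (a_j\ge b_j),
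\]
where $b$ ranges over the entries of the table of player $i$. None of the conjunctions is empty. Write each formula as a binary tree of AND and OR gates. Player $i$ has at most $s$ formulas, and exactly $H_i(a)$ of them are true at $a$.

Let $Q$ be the maximum of $s+1$ and the largest number of leaves, over all formulas together, that carry the same inequality. Put $P=4Q$.

\paragraph{The principal queues.}
Fix $i$ and write $k=k_i$ and $X=(k+1)P-1$. For $0\le x\le X$, define
\begin{equation}\label{eq:y}
y(x)=\min\{x,\ bP+s+1\}-Bb,\qquad\text{where } b=\lfloor x/P\rfloor .
\end{equation}
Then $y(0)=0$. The function $y$ is nondecreasing, since its jump at a positive multiple of $P$ is $P-s-1-B\ge0$.

The queue of $f_i$ contains two kinds of workers, called \emph{loop workers} and \emph{markers}. For $x=1,\dots,X$ in turn, it has $\ell\,(y(x)-y(x-1))$ loop workers followed by the $x$-th marker. Thus exactly $\ell y(x)$ loop workers precede the $x$-th marker.

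The fallback of each loop worker is a separate auxiliary firm with one seat. The home worker of that firm has fallback $f_i$ and is worth $1+\eps$ to $f_i$. All other values in the market are $1$.

\paragraph{The gates.}
We represent each node of each formula by a worker.
\begin{itemize}
\item A leaf $(a_j\ge b)$ is represented by a marker of $f_j$ whose number lies in $\{bP-2Q+1,\dots,bP-Q\}$. Different leaves use different markers.
\item Each gate is an auxiliary firm with two seats, which is the fallback of the two workers representing its inputs. An OR gate is represented by the first worker in its queue, and an AND gate by the second.
\item The worker representing the root of a formula of player $i$ falls back on a separate auxiliary firm with one seat. The home worker of that firm has fallback $f_i$. We call her an \emph{output} for $f_i$.
\end{itemize}
All other workers have no fallback.

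Suppose that the auxiliary firms are truthful. By \eqref{eq:balance}, each of them releases as many workers as it has released outsiders. So, reading ``released'' as ``true'', the gates evaluate the formulas correctly.

\begin{lemma}\label{lem:position}
Suppose that the auxiliary firms are truthful and $d_i\le kP+Q$. In a balanced vector, let $x$, $m$ and $e$ be the numbers of released markers of $f_i$, released loop workers of $f_i$, and released outputs for $f_i$. Then
\[
x=d_i+e,\qquad 0\le e\le s,\qquad y(x)\le\eps m\le y(x+1),\qquad u_i=q_i-d_i+\eps m .
\]
\end{lemma}

\begin{proof}
Firm $f_i$ has $m+e$ released outsiders, so \eqref{eq:balance} reads $x+m=\min\{q_i,\ d_i+m+e\}$. If the whole queue were released, we would get $X\le d_i+e\le kP+Q+s$, which is false. So $x=d_i+e<X$, and $f_i$ holds all its released outsiders. This gives the formula for $u_i$. The released prefix contains $x$ markers and stops before the next one, which gives the bounds on $m$.
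\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Call a report of $f_i$ regular with level $b\in A_i$ if $|d_i-bP|\le Q$. The designated report of level $b$ has $d_i=bP$. We prove (a) and (b) for all stable matchings, so they also hold for lotteries.

\emph{Part (a).} By Lemma~\ref{lem:queue}, the payoff of an auxiliary firm equals its report, and a truthful principal firm gets at least $q_i$. An irregular report is of one of two types.

If $bP+Q<d_i<bP+3Q$ for some $b<k$, then Lemma~\ref{lem:position} gives $x+1\le bP+3Q+s<(b+1)P$. Hence
\[
u_i\le q_i-d_i+y(x+1)\le q_i-(bP+Q+1)+(bP+s+1)\le q_i-1 .
\]
If $d_i>kP+Q$, we count all $\ell y(X)$ outsiders of value $1+\eps$. This gives $u_i\le q_i-d_i+y(X)$, and the same calculation applies with $b=k$.

\emph{Part (b).} By Lemma~\ref{lem:position}, the number of markers released by $f_j$ lies between $a_jP-Q$ and $a_jP+Q+s$, and the latter is less than $a_jP+2Q$. So the marker for a leaf $(a_j\ge b)$ is released exactly when this inequality holds. It follows that $e=H_i(a)$ for firm $f_i$. Substituting $d_i=x-H_i(a)$ into the formula for $u_i$, we obtain
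\begin{equation}\label{eq:theta}
\theta_i=\eps m-x+Ba_i .
\end{equation}

Let $\psi(x')=y(x')-x'+Ba_i$. By Lemma~\ref{lem:position} and \eqref{eq:theta},
\begin{equation}\label{eq:sandwich}
\psi(x)\le\theta_i\le\psi(x+1)+1 .
\end{equation}
Both $x$ and $x+1$ lie in $[a_iP-Q,\ a_iP+2Q]$. We evaluate $\psi$ on the nonnegative integers of this interval using \eqref{eq:y}.
\begin{itemize}
\item If $x'\ge a_iP$, then $\psi(x')=\min\{0,\ a_iP+s+1-x'\}$.
\item If $x'<a_iP$, then $\psi(x')=(a_i-1)P+s+1-x'+B\le s+1+B-3Q\le0$.
\end{itemize}
So $\psi\le0$ on the interval, and \eqref{eq:sandwich} gives $\theta_i\le1$. For the designated report we have $a_iP\le x\le a_iP+s$. Then $\psi(x)=\psi(x+1)=0$, and so $\theta_i\ge0$.

\emph{Part (c).} We have seen that, in every balanced vector, each $f_i$ releases exactly $d_i+H_i(a)$ markers. Conversely, choose for each principal firm any prefix with that many markers, and let each auxiliary firm release as many workers as it has released outsiders. The leaves then take their correct values, so the resulting vector satisfies \eqref{eq:balance}.

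The least balanced vector therefore has $\eps m=y(x)$, and the greatest has $\eps m=y(x+1)$. That is, $\theta_i=\psi(x)$ under \WPDA{} and $\theta_i=\psi(x+1)+1$ under \FPDA{}. The properties of $\psi$ above give (c).

\emph{Size.} We have $q_i=X+\ell y(X)\le(\ell+1)(k_i+1)P$. The formulas, and hence $P$, have size polynomial in $B$ and the size of the tables. When the numbers of actions, the degree, and the payoffs are bounded, each inequality occurs in a bounded number of leaves. So $P$ is bounded as well.
\end{proof}

\subsection*{Consequences}

The first consequence is a converse to Proposition~\ref{prop:monotone}.

\begin{corollary}\label{cor:only}
Fix \WPDA{} or \FPDA{}. For integer payoffs $g_1,\dots,g_n$, the following are equivalent.
\begin{enumerate}
\item The payoffs have positive spillovers.
\item Some market has firms $f_1,\dots,f_n$ and reports $\rho_i(0)>\dots>\rho_i(k_i)$ such that, when all other firms are truthful, $u_i(\rho_1(a_1),\dots,\rho_n(a_n))-g_i(a)$ is independent of $a$ for each $i$.
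\end{enumerate}
\end{corollary}

\begin{proof}
Parts (b) and (c) of Theorem~\ref{thm:any} show that 1 implies 2. Proposition~\ref{prop:monotone} gives the converse.
\end{proof}

Positive spillovers place no restriction on incentives. Let $\Gamma$ be any game with integer payoffs $\gamma_i$. Put
\[
g_i(a)=\gamma_i(a)+(\max\gamma_i-\min\gamma_i)\sum_j a_j ,
\]
where $j$ ranges over the other players on whom $\gamma_i$ depends. These payoffs have positive spillovers and the same $\eta$-equilibria as $\Gamma$. We call the market that Theorem~\ref{thm:any} builds from them the \emph{market of $\Gamma$}.

\begin{corollary}\label{cor:transfer}
Let $\Gamma$ have integer payoffs, and let $0\le\eta<1$. Under any stable mechanism, in every $\eta$-equilibrium of the market of $\Gamma$, the principal firms make regular reports whose levels form an $(\eta+1)$-equilibrium of $\Gamma$.

Under \WPDA{} and \FPDA{}, the levels form an $\eta$-equilibrium of $\Gamma$. For these two mechanisms, every equilibrium of $\Gamma$ also yields an equilibrium of the market, in which the principal firms use designated reports and the auxiliary firms are truthful.
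\end{corollary}

\begin{proof}
By (a), the auxiliary firms are truthful and the principal firms make only regular reports. Suppose that $f_i$ plays a report of level $a_i$, and let $b$ be any action. Switching to $\rho_i(b)$ gains at most $\eta$. By (b), it gains at least
\[
\mathbb E[\gamma_i(b,a_{-i})]-\mathbb E[\gamma_i(a_i,a_{-i})]-1 .
\]
This proves the first claim.

Under \WPDA{} and \FPDA{}, parts (b) and (c) show that $\theta_i$ is constant over designated reports and is no larger at other regular reports. So the term $-1$ disappears. The same fact shows that every regular deviation is matched by a designated one. All other deviations are dominated by truthful reporting, which proves the last claim.
\end{proof}

\begin{corollary}\label{cor:every}
Fix $\eps=1/\ell$, and consider queue markets with values in $\{1,1+\eps\}$.
\begin{enumerate}
\item There is one such market whose capacity game has no pure equilibrium under any stable mechanism.
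\item Under every stable mechanism, finding a $\frac12$-equilibrium is PPAD-hard, even when all capacities are bounded by a constant depending only on $\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
Matching pennies with payoffs $0$ and $2$ has no pure $1$-equilibrium. So the first claim follows from Corollary~\ref{cor:transfer}.

For the second claim we use a theorem of \citet{R18}. There is a constant $\beta>0$ for which it is PPAD-hard to find a mixed profile where no player can gain more than $\beta$, in polymatrix games with two actions per player, at most three neighbors per player, and payoffs in $[0,1]$.

Given such a game, multiply its payoff tables by $M=\lceil3/\beta\rceil$ and round down. The market of the resulting game has bounded capacities. A $\frac12$-equilibrium of this market gives a $\frac32$-equilibrium of the rounded game. This is a $\frac{5}{2M}$-equilibrium of the original game, and $\frac5{2M}\le\beta$. The reduction never needs to evaluate the mechanism.
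\end{proof}

\section{Firms with Two Seats}\label{sec:two}

We finally ask how many seats are needed to make the following problem hard.

\begin{center}\small
\begin{tabularx}{\textwidth}{lX}
\toprule
\multicolumn{2}{c}{\PureEq}\\
\midrule
\textbf{Given:} & A market with rational values.\\
\textbf{Question:} & Does its capacity game, under a fixed mechanism, have a pure equilibrium?\\
\bottomrule
\end{tabularx}
\end{center}

Under \WPDA{} and \FPDA{}, the problem is in NP, since all unilateral deviations can be checked in polynomial time. If every firm has one seat, the answer is always yes, because a firm that withholds its seat gets nothing.

\begin{theorem}\label{thm:two}
Under \WPDA{}, \PureEq{} is NP-complete, even for queue markets in which every firm has at most two seats and is either lexicographic or strongly monotone.
\end{theorem}

A \emph{kernel} of a loopless digraph is a set $S$ of vertices such that a vertex belongs to $S$ exactly when it has no arc into $S$. Deciding whether a kernel exists is NP-complete~\citep{C73}. Kernels are the pure equilibria of a public goods game, in which a player enjoys the good if it or one of its out-neighbors pays for it~\citep{PP21}. In our market, the good is a rejection cycle and the payment is a seat.

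\begin{proof}
\emph{Construction.} For each vertex $i$, create a firm $f_i$ with two seats and a firm $f_i'$ with one seat. For each arc $(i,j)$, create a firm $f_{ij}$ with two seats.

The \emph{cycle of $i$} starts at $f_i$, visits $f_i'$, visits the firms $f_{ij}$ for all arcs $(i,j)$ leaving $i$, and returns to $f_i$. The first worker in each queue on this cycle falls back on the next firm of the cycle.

The \emph{path of $j$} starts at $f_j$ and visits the firms $f_{ij}$ for all arcs $(i,j)$ entering $j$. The second worker in each queue on this path falls back on the next firm of the path, if there is one.

Firm $f_i$ values its first home worker at $1$, its second at $2$, and its only outsider at $4$, so it is lexicographic. Every other firm values each acceptable worker at $1$, so it is strongly monotone.

By Lemma~\ref{lem:queue}, truthful reporting is strictly dominant for the firms $f_i'$ and $f_{ij}$, and reporting $0$ is strictly dominated for $f_i$. Each remaining profile is described by the set $S$ of vertices $i$ for which $f_i$ withholds one seat. Let $S^+$ consist of $S$ and the vertices with an arc into $S$.

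\emph{The outcome.} We claim that the least balanced vector is
\[
r_{f_i}=\ind{i\in S^+}+\ind{i\in S},\qquad r_{f_i'}=\ind{i\in S^+},\qquad r_{f_{ij}}=\ind{i\in S^+}+\ind{j\in S}.
\]
This vector releases the first workers on the cycle of $i$ exactly when $i\in S^+$. It releases the second workers on the path of $j$ exactly when $j\in S$. So it satisfies \eqref{eq:balance}.

Now take any balanced vector. If one firm on a cycle releases a worker, then by \eqref{eq:balance} every firm on that cycle releases its first worker. Let $j\in S$. Firm $f_j$ releases its first worker, so its outsider is released, and so it also releases its second worker. The next firm $f_{ij}$ on the path of $j$ then has a released outsider. Hence all first workers on the cycle of $i$ are released. Thus $f_{ij}$ has two released outsiders and releases its second worker too. Continuing along the path, we see that all the releases in the claimed vector are forced.

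\emph{The equilibria.} Firm $f_i$ receives $4$ if $i\in S$, receives $6$ if $i\in S^+\setminus S$, and receives $3$ if $i\notin S^+$. So its unique best response is to report both seats if $i$ has an arc into $S$, and to withhold one seat otherwise. The pure equilibria are therefore exactly the kernels.
\end{proof}

\begin{corollary}
Fix $\eps=1/\ell$. Under \WPDA{} and under \FPDA{}, \PureEq{} is NP-complete even for values in $\{1,1+\eps\}$ and capacities bounded by a constant depending only on $\eps$.
\end{corollary}

\begin{proof}
The kernel problem remains NP-complete when all in-degrees and out-degrees are at most two~\citep{F81}. The two-action game with payoffs $4$, $6$ and $3$ from the previous proof then has bounded degree. By Corollary~\ref{cor:transfer}, its market has a pure equilibrium exactly when the digraph has a kernel.
\end{proof}

\section{Concluding Remarks}

We asked which games arise when firms choose their capacities strategically. Under either deferred acceptance algorithm, every finite game with at least two players does, up to dominated reports and payoff changes that leave incentives intact. With auxiliary firms and an error of one worker's value, the same is true of integer games under every stable mechanism. Short lists for the workers, nearly equal values for the firms, and a careful choice among stable matchings therefore do not guarantee a pure equilibrium, even in combination.

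\paragraph{Future Work.}
Our results concern the worst case, and it would be useful to know how often capacity games in random or real markets have pure equilibria. Several more specific questions remain. Can the auxiliary firms be removed from the simulation under arbitrary stable mechanisms? The scale $\sigma$ in Theorem~\ref{thm:universal} is small, so we leave open whether a coarse approximate equilibrium is easy to find with exactly two firms. We also do not know whether Theorem~\ref{thm:two} holds under \FPDA{}, or when all firms are lexicographic. Finally, a planner could respond to the reports by adding or removing seats, and one may ask how large a budget it needs to make the game well behaved.

\end{document}
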